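\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=0.75in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\osc}{{\rm osc}}

\title{Functional limits for irregularly observed long-memory moving averages driven by heavy-tailed L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a moving average with a regularly varying kernel of index $d-1$, driven by a centered L\'evy process in the domain of attraction of a $\beta$-stable law, where $1<\beta\le2$ and $0<d<1-1/\beta$. It is observed along an independent renewal sequence whose increments have either a finite mean ($\alpha=1$) or a regularly varying tail of index $\alpha\in(0,1]$. The partial sum process changes regime at $\alpha_c=1-\beta d/(\beta-1)$. Above this value, the limit is a continuous mixture of stable processes. At and below it, the limit is a stable L\'evy motion, and we determine when the convergence holds in the $J_1$ and $M_1$ topologies. For $\alpha=\alpha_c$ and $\beta<2$ we may have to pass to a subsequence, on which the limit depends only through its skewness.
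\end{abstract}

\section{Introduction}

In many applications, from astronomy to medical monitoring, a signal is recorded at unevenly spaced times that the statistician does not control. A standard model for such data is a stationary continuous-time process read off at the epochs of a renewal sequence. Long gaps weaken the dependence between observations, and one would like to know how much of the memory of the signal survives. We show that the answer also depends on the tail of the noise that drives the signal.

Let $(L_t)_{t\in\R}$ be a non-degenerate L\'evy process with $\E(L_1)=0$, and let
$$
X_t=\int_{-\infty}^t a(t-s)\,dL_s .
$$
We make the following assumptions on the noise and on the kernel.
\begin{enumerate}
\item[(L)] $L_1$ is in the domain of attraction of a $\beta$-stable law, with $1<\beta\le2$.
\item[(K)] The kernel $a\in L^2(\R)$ vanishes on $(-\infty,0)$. It is eventually positive and regularly varying at infinity with index $d-1$, where $0<d<1-1/\beta$.
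\end{enumerate}
An eventually negative kernel is covered by changing the signs of $a$ and $L$. For $d>1-1/\beta$ the integral defining $X_t$ does not exist.

The observation times are $T_0=0$ and $T_k=\Delta_1+\dots+\Delta_k$, where the $\Delta_i$ are positive, iid and independent of $L$. Writing $\bar P(u)=P(\Delta_1>u)$, we require one of two conditions.
\begin{enumerate}
\item[(A1)] $\E(\Delta_1)<\infty$. In this case we set $\alpha=1$.
\item[(A2)] $\E(\Delta_1)=\infty$, and $\bar P$ is regularly varying with index $-\alpha$, where $0<\alpha\le1$.
\end{enumerate}
The observations $Y_k=X_{T_k}$ form a stationary sequence, with partial sums
$$
S_n=\sum_{i=1}^nY_i=\int_{\R}F_n(s)\,dL_s,\qquad F_n(s)=\sum_{i=1}^na(T_i-s).
$$

Earlier work on renewal sampling of long-memory processes concerns finite variance. Philippe and Viano (2010) found that infinite-mean gaps reduce the memory, and Philippe, Robet and Viano (2021) obtained fractional Brownian limits for finite-mean gaps. The closest result is the main theorem of Ould Haye and Philippe (2026), which followed a discrete-time version (Ould Haye and Philippe, 2024). For $\Var(L_1)<\infty$ and $a(t)\sim ct^{d-1}$, it states that $S_n/\sqrt{\Var(S_n)}$ converges to a normal variance mixture if $1-2d<\alpha<1$, and to the standard normal law otherwise.

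For infinite variance, regular sampling of linear processes was treated by Astrauskas (1983), and Avram and Taqqu (1992) showed the role of the $M_1$ topology. Our sums are also random walks in a dependent random scenery. Lang and Nguyen (1983) studied strongly correlated sceneries with finite variance. Dombry and Guillotin-Plantard (2009) gave a general method for walks whose scaling limit has a local time, which a stable subordinator does not have. For iid sceneries, Castell, Guillotin-Plantard and P\`ene (2013) found stable limits in the critical dimension, without $J_1$ tightness.

Our aim is to extend the theorem of Ould Haye and Philippe (2026) to all drivers satisfying (L) and all kernels satisfying (K), and to the whole process $(S_{[nt]})$. The threshold $1-2d$ is replaced by
$$
\alpha_c=1-\frac{\beta d}{\beta-1}\in(0,1-2d].
$$
The finite-variance proofs rest on writing the conditional variance of $S_n$ as a double sum of covariances, and this formula has no counterpart for $\beta<2$. As in Kesten and Spitzer (1979), we condition on $T=(T_k)$ and study the conditional characteristic exponent. Above $\alpha_c$ we control it by a one-sided estimate in the spirit of Wolff's inequality (Hedberg and Wolff, 1983). At and below $\alpha_c$ we decompose it over the gaps and prove a law of large numbers at each distance from the sampling points.

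Section~\ref{sec:levy} collects estimates for L\'evy-driven integrals. Section~\ref{sec:main} states the theorem and derives it from two propositions. These propositions and the lemmas are proved in Section~\ref{sec:tech}. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem as in Bingham, Goldie and Teugels (1987, Section~1.5). The letters $c,C$ denote positive constants that may vary from line to line.

\section{Estimates for L\'evy-driven integrals}\label{sec:levy}

Let $\sigma^2$ be the Gaussian variance of $L$ and $\nu$ its L\'evy measure. Put
$$
\Psi(u)=-\frac{\sigma^2u^2}{2}+\int(e^{iux}-1-iux)\,\nu(dx),\qquad
\Theta(u)=\sigma^2u^2+\int\min(u^2x^2,|ux|)\,\nu(dx).
$$
We use the classical description of domains of attraction (Feller, 1971, Section~XVII.5; Ibragimov and Linnik, 1971, Section~2.6) in the following form. Under (L), $\Theta$ is regularly varying at zero with index $\beta$. There are $c_0>0$ and $\rho\in[-1,1]$ such that $\Psi(\pm u)/\Theta(u)\to c_0\psi(\pm1)$ as $u\downarrow0$, where
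\begin{equation}\label{psi}
\psi(u)=-\beta^{-1}|u|^\beta\big(1-i\rho\tan(\pi\beta/2)\,{\rm sgn}\,u\big).
\end{equation}
If $\beta<2$, then $\nu(|x|>y)/\Theta(1/y)$ has a finite positive limit as $y\to\infty$.

If $\Var(L_1)<\infty$, set $\Phi(u)=\Var(L_1)u^2$. Otherwise, set $\Phi(u)=c_0\Theta(u)$ for $|u|\le1$ and $\Phi(u)=\Phi(1)u^2$ for $|u|>1$. Throughout, $\Lambda$ stands for either $\Phi$ or $\Psi$, and $\Lambda^*(z)$ stands for $|z|^\beta$ or $\psi(z)$ respectively. For $x>0$ we write $\Lambda^{[x]}(z)=\Lambda(xz)/\Phi(x)$.

\begin{lem}\label{lem:phi}
\begin{enumerate}
\item[(a)] On $(0,\infty)$, $\varphi(u)=\Phi(u)/u$ is nondecreasing and $\Phi(u)/u^2$ is nonincreasing. In particular, $\Phi(\lambda u)\le(\lambda+\lambda^2)\Phi(u)$ for $\lambda>0$, and $\Phi(u+v)\le4\Phi(u)+4\Phi(v)$. Moreover, $\Theta+|\Psi|\le C\Phi$.
\item[(b)] The bound $\Phi(\lambda u)\le C_p\lambda^p\Phi(u)$ holds if $p<\beta$ and $0<\lambda\le1$. It also holds if $p>\beta$, $\lambda\ge1$ and $\lambda|u|\le1$.
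\item[(c)] Uniformly in $x>0$, we have $|\Lambda^{[x]}(z)-\Lambda^{[x]}(z')|\le C|z-z'|(1+|z|+|z'|)$. As $x\to0$, $\Lambda^{[x]}\to\Lambda^*$ locally uniformly.
\item[(d)] For $0<\epsilon\le1$, we have $|\Lambda(u+v)-\Lambda(u)|\le C\epsilon\,\Phi(u)+C\epsilon^{-2}\Phi(v)$.
\end{enumerate}
\end{lem}

If $\int\Phi(f(s))\,ds<\infty$, then $\int f\,dL$ exists and
\begin{equation}\label{cf}
\E\exp\Big(i\int f\,dL\Big)=\exp\Big(\int\Psi(f(s))\,ds\Big);
\end{equation}
see Rajput and Rosi\'nski (1989). Since ${\rm Re}\,\Psi\le0$, the truncation inequality for characteristic functions gives
\begin{equation}\label{tail}
P\Big(\Big|\int f\,dL\Big|>y\Big)\le C\int\Phi(f(s)/y)\,ds,\qquad y>0.
\end{equation}
Under (K), we have $a\in L^p\cap L^2$ for some $p<\beta$. Lemma~\ref{lem:phi}(a) and (b) then give $\int\Phi(\theta a(s))\,ds\le C\Phi(\theta)$, so $X$ is well defined.

The next proposition is our tool for tightness. The use of association for $M_1$ convergence is due to Louhichi and Rio (2011), and the maximal inequality in the proof is that of Newman and Wright (1982).

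\begin{prop}\label{prop:mono}
Let $0=f_0\le f_1\le\dots\le f_m$ be deterministic functions with $\lambda=\int\Phi(f_m(s))\,ds<\infty$, and let $I_k=\int f_k\,dL$. For $\epsilon>0$ and $0<\delta\le1$ there is a random monotone sequence $J_0,\dots,J_m$ such that
$$
P\Big(\max_k|I_k-J_k|>\epsilon\Big)\le C_\epsilon\delta^2\lambda+C_{\epsilon,\delta}\lambda^2 .
$$
Moreover, $P(\max_k|I_k|>\epsilon)\le C_\epsilon\lambda$.
\end{prop}

\begin{proof}
Call a jump of size $x$ at time $s$ large if $|x|f_m(s)>\delta$. By the L\'evy--It\^o decomposition, $I_k=J_k'-c_k+M_k$. Here $J'_k$ is the sum of $xf_k(s)$ over the large jumps, $c_k=\E(J_k')$, and $M_k$ collects the Gaussian part and the remaining compensated jumps.

Since $\Theta\le C\Phi$, the number of large jumps is Poisson with mean at most $C\lambda/\delta^2$, and $|c_k|\le C\lambda/\delta$. The variance of $M_m$ is at most $C\lambda$ and its fourth cumulant is at most $C\delta^2\lambda$. Thus $\E(M_m^4)\le C(\lambda^2+\delta^2\lambda)$.

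The increments $M_k-M_{k-1}$ are integrals of nonnegative functions against an independently scattered random measure. They are therefore limits of nonnegative linear combinations of independent variables, and so they are associated (Esary, Proschan and Walkup, 1967). Let $\chi_k$ be the indicator of $\{\max_{j\le k}M_j>\epsilon\}$. Then
$$
\epsilon\chi_m\le\sum_{k=1}^mM_k(\chi_k-\chi_{k-1})=M_m\chi_m-\sum_{k=1}^{m-1}(M_{k+1}-M_k)\chi_k .
$$
By association, each term of the last sum has nonnegative expectation. H\"older's inequality now gives $\E(\chi_m)\le\epsilon^{-4}\E(M_m^4)$. The same argument applies to $-M$.

Take $J=J'$ if there is at most one large jump, and $J=0$ otherwise. This sequence is monotone, and $P(J\ne J')\le C\lambda^2/\delta^4$. If $C\lambda/\delta\le\epsilon/2$, the first bound follows. If not, it is trivial for $C_{\epsilon,\delta}$ large. For the second bound we may assume $\lambda\le1$. We then take $\delta=1$ and note that $P(J\neq0)\le C\lambda$.
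\end{proof}

\section{Convergence of the partial sum process}\label{sec:main}

Define $N(u)=-1/\log\E(e^{-\Delta_1/u})$ for $u>0$, $N(0)=0$, and $\bar N=1+N$. The function $N$ increases continuously from $0$ to $\infty$. By Karamata's Tauberian theorem it is regularly varying with index $\alpha$, and
\begin{equation}\label{taub}
\bar P(u)N(u)\to1/\Gamma(1-\alpha)\quad\text{as }u\to\infty,\qquad\text{if }\alpha<1 .
\end{equation}
Let $y\mapsto b_y$ be the inverse of $N$. Then $T_{[nx]}/b_n$ converges in distribution in $(D[0,1],J_1)$ to the subordinator $B$ with $\E(e^{-\lambda B_x})=e^{-x\lambda^\alpha}$. For $\alpha=1$ this means $B_x=x$.

Fix a continuous nonincreasing function $w:[0,\infty)\to(0,\infty)$ with $w\sim a$ at infinity. Fix $t_0\ge1$ such that $w/2\le a\le2w$ on $(t_0,\infty)$, and let $a_0=|a|\mathbf 1_{[0,t_0]}$.

\begin{lem}\label{lem:ren}
Uniformly in $u\ge0$, $k\ge0$, $n\ge1$ and $\theta\in\R$:
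\begin{enumerate}
\item[(a)] $P(T_k\le u)\le e^{1-k/N(u)}$ and $P(T_k>u)\le2k/N(u)$, for $u>0$;
\item[(b)] $\E\big[(1+T_k)^{-r}\big]\le C_r(1+b_k)^{-r}$ for $r>0$, and $\|w(u+T_k)\|_2\le C\min(w(u),w(b_k))$;
\item[(c)] $\E\int\Phi\big(\theta\sum_{i=1}^na_0(T_i-s)\big)\,ds\le Cn\Phi(\theta)$.
\end{enumerate}
\end{lem}

We normalize $S_n$ by the unique $A_n>0$ such that
$$
\E\int_\R\Phi\big(F_n(s)/A_n\big)\,ds=1 .
$$
When $\Var(L_1)<\infty$, this is exactly $A_n=\sqrt{\Var(S_n)}$. Let $U_n(t)=S_{[nt]}/A_n$ for $0\le t\le1$.

Let $W$ be a two-sided stable L\'evy motion with exponent $\psi$, independent of $B$. For $\beta=2$ it is a standard Brownian motion. With the convention $y_+^{d-1}=0$ for $y\le0$, set
$$
K_t(v)=\int_0^t(B_x-v)_+^{d-1}\,dx,\qquad c_*=\E\int_\R K_1(v)^\beta\,dv,\qquad H=1-\frac{1-d-1/\beta}{\alpha}.
$$
For $\alpha\le\alpha_c$, the series $G(u)=\sum_{k\ge0}a(u+T_k)$ converges absolutely in $L^2(P)$ for almost every $u\ge0$; see \eqref{upper}. In this case, with $y^-=\max(-y,0)$, set
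$$
\kappa=\int_0^\infty\bar P(u)\,\E|G(u)|^\beta du\in(0,\infty],\qquad
\kappa_-=\int_0^{t_0}\bar P(u)\,\E\big[(G(u)^-)^\beta\big]du<\infty,\qquad
\omega_n=n\Phi(1/A_n).
$$

\begin{thm}\label{main}
Assume {\rm(L)}, {\rm(K)}, and either {\rm(A1)} or {\rm(A2)}.
\begin{enumerate}
\item[(i)] Let $\alpha>\alpha_c$. Then $c_*<\infty$, and
\begin{equation}\label{An}
A_n\sim c_*^{1/\beta}\,n\,a(b_n)\big/\Phi^{-1}(1/b_n)
\end{equation}
is regularly varying with index $H>1/\beta$. In $(D[0,1],J_1)$, $U_n$ converges in distribution to
$$
U(t)=c_*^{-1/\beta}\int_\R K_t(v)\,dW_v ,
$$
which has a continuous version. In particular,
$$
\frac{S_n}{A_n}\overset{d}{\longrightarrow}Z^{1/\beta}W_1,\qquad Z=\frac1{c_*}\int_\R K_1(v)^\beta dv .
$$
Here $Z=1$ if $\alpha=1$, and $Z$ is non-degenerate if $\alpha<1$.

\item[(ii)] Let $\alpha\le\alpha_c$. The sequence $\omega_n$ is bounded. It converges to $1/\kappa$ in each of the following cases: $\alpha<\alpha_c$ (and then $\kappa<\infty$); $\kappa=\infty$; $\Phi(u)\sim c|u|^\beta$ as $u\to0$.

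Along any subsequence on which $\omega_n\to\omega$, the finite-dimensional distributions of $U_n$ converge to those of the stable L\'evy motion whose exponent is \eqref{psi} with $\rho$ replaced by $\rho(1-2\omega\kappa_-)$.

\item[(iii)] Let $\alpha\le\alpha_c$. If $\beta=2$, the whole sequence $U_n$ converges in $(D[0,1],J_1)$ to standard Brownian motion. If $\beta<2$, the convergence in {\rm(ii)} never holds in $J_1$, and it holds in $M_1$ if and only if $\omega=0$ or $a\ge0$ almost everywhere.
\end{enumerate}
\end{thm}

For $\beta=2$ we have $\alpha_c=1-2d$ and
$$
\int_\R K_1(v)^2dv=\frac{\Gamma(d)\Gamma(1-2d)}{\Gamma(1-d)}\int_{[0,1]^2}|B_x-B_y|^{2d-1}dx\,dy .
$$
Taking $\Var(L_1)<\infty$ and $t=1$ thus gives the theorem of Ould Haye and Philippe (2026).

For $\beta<2$ we have $\alpha_c<1-2d$, so heavy-tailed noise makes the memory harder to destroy. For example, take $d=1/5$ and $\alpha=1/2$. A finite-variance driver gives Brownian motion, whereas a $3/2$-stable driver gives the continuous process $U$, with $H=11/15$.

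If $\Phi$, $a$ and $\bar P$ are all asymptotic to pure powers and $\alpha<1$, then $A_n$ is of order $n^H$, $(n\log n)^{1/\beta}$ or $n^{1/\beta}$, according as $\alpha>\alpha_c$, $\alpha=\alpha_c$ or $\alpha<\alpha_c$. The critical order is checked at the end of Subsection~\ref{sub:short}. Subsequences can matter in (ii) only if $\alpha=\alpha_c$, $\beta<2$, $\rho\ne0$, $\kappa<\infty$, $a$ changes sign and $\Phi$ is not asymptotic to a pure power.

\begin{proof}[Proof of Theorem \ref{main}]
Let $f$ be a linear combination of indicators of intervals $(t,t']\subset(0,1]$, and put
$$
F_n^f(s)=\sum_{i=1}^nf(i/n)\,a(T_i-s),\qquad F_n^*(s)=\sum_{i=1}^n|a(T_i-s)| .
$$
Conditioning on $T$ and using \eqref{cf}, we get
\begin{equation}\label{cond}
\E\exp\Big(\frac{i}{A_n}\sum_{k=1}^nf(k/n)Y_k\Big)=\E\exp\Big(\int_\R\Psi\big(F_n^f(s)/A_n\big)\,ds\Big).
\end{equation}
The random exponent on the right is described by the following two propositions.

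\begin{prop}\label{prop:long}
If $\alpha>\alpha_c$, then $c_*<\infty$, \eqref{An} holds, and
$$
\int_\R\Psi\big(F_n^f(s)/A_n\big)\,ds\overset{d}{\longrightarrow}\frac1{c_*}\int_\R\psi(K^f(v))\,dv,\qquad K^f(v)=\int_0^1f(x)(B_x-v)_+^{d-1}dx .
$$
\end{prop}

\begin{prop}\label{prop:short}
If $\alpha\le\alpha_c$, then $\omega_n$ has the properties stated in {\rm(ii)}, and $\sup_n\E\int\Phi(F_n^*/A_n)\,ds<\infty$. Moreover, for $\Lambda=\Phi$ and $\Lambda=\Psi$,
$$
\int_\R\Lambda\big(F_n^f(s)/A_n\big)\,ds-\int_0^1\Big[(1-\omega_n\kappa_-)\Lambda^*(f(x))+\omega_n\kappa_-\Lambda^*(-f(x))\Big]dx\overset{L^1}{\longrightarrow}0 .
$$
\end{prop}

The exponential in \eqref{cond} has modulus at most one. The propositions therefore give (ii), and the convergence of the finite-dimensional distributions in (i).

\medskip\noindent{\bf Proof of (i).}
The right side of \eqref{An} has index $H$, and $H-1/\beta=(1-1/\beta)(1-\alpha_c/\alpha)>0$. By \eqref{tail} and Lemma~\ref{lem:phi}(b), $P(|S_k|>yA_k)\le C_py^{-p}$ for all $y\ge1$ and $p<\beta$. Hence $\E|S_k|^p\le C_pA_k^p$ for all $0<p<\beta$. Choose $p\in(1/H,\beta)$ and $q\in(1,pH)$. Stationarity and Potter's bounds give
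$$
\E\big|U_n(j/n)-U_n(i/n)\big|^p\le C\big((j-i)/n\big)^q,\qquad 0\le i<j\le n .
$$
By Kolmogorov's criterion, the polygonal interpolation of $U_n$ is tight in $C[0,1]$. This proves the functional convergence.

Given $B$, the characteristic exponent of $U(1)$ is $Z\psi$. If $\alpha=1$, then $Z$ is deterministic with mean one. Let $\alpha<1$. For $-B_1\le v<0$ we have $K_1(v)\ge(2B_1)^{d-1}$, so $Z\ge cB_1^{1-\beta(1-d)}$. The exponent is negative and $B_1$ takes arbitrarily small values. Thus $Z$ is unbounded, hence non-degenerate.

\medskip\noindent{\bf Proof of the convergence in (iii).}
Let $\osc(x,h)$ be the supremum, over $t<t'<t''\le t+h$ in $[0,1]$, of the distance from $x(t')$ to the segment with endpoints $x(t)$ and $x(t'')$. By Skorokhod (1956, Theorem~3.2.1), given the finite-dimensional convergence to a L\'evy process, $M_1$ convergence is equivalent to
\begin{equation}\label{M1}
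\lim_{h\to0}\limsup_{n\to\infty}P\big(\osc(U_n,h)>\epsilon\big)=0\qquad\text{for all }\epsilon>0 .
\end{equation}

Suppose first that $a\ge0$. Fix an integer $Q\ge2$ and consider the windows $(j/Q,(j+2)/Q]$, $0\le j\le Q-2$. Given $T$, Proposition~\ref{prop:mono} applies to the increments of $U_n$ from the left end of a window. Its parameter is $\lambda=\int\Phi(F_n^f/A_n)\,ds$, where $f$ is the indicator of the window. By Proposition~\ref{prop:short}, $\lambda\to2/Q$ in probability. If $U_n$ is within $\epsilon$ of a monotone function on each closed window, then $\osc(U_n,1/Q)\le2\epsilon$. Hence
$$
\limsup_{n\to\infty}P\big(\osc(U_n,1/Q)>2\epsilon\big)\le2C_\epsilon\delta^2+4C_{\epsilon,\delta}/Q .
$$
Letting $Q\to\infty$ and then $\delta\to0$ proves \eqref{M1}.

For general $a$, the kernels $a^+$ and $|a|$ are nonnegative and satisfy (K). Their normalizing constants are $O(A_n)$, by the bound on $F_n^*$ in Proposition~\ref{prop:short} and Lemma~\ref{lem:phi}(a).

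If $\beta=2$, the limit in (ii) is Brownian motion whatever $\omega$ is, and $M_1$ convergence to a continuous function is uniform. So the partial sum processes of $a^+$ and $|a|$, divided by $A_n$, are $J_1$-tight with continuous limits. The same is then true for $a=2a^+-|a|$.

If $\omega=0$, write $a=|a|-2a^-$. The process built from $|a|$ satisfies \eqref{M1}. Since $a^-\le a_0$, Proposition~\ref{prop:mono} and Lemma~\ref{lem:ren}(c) show that the process built from $a^-$ exceeds $\epsilon A_n$ in supremum norm with probability at most $C_\epsilon\omega_n\to0$. Thus \eqref{M1} holds for $a$.

\medskip\noindent{\bf Proof of the negative statements in (iii).}
Let $\beta<2$. If $\omega=0$, then \eqref{tail} gives
$$
P\Big(\max_{k\le n}|Y_k|>\epsilon A_n\Big)\le nP(|X_0|>\epsilon A_n)\le C_\epsilon\omega_n\to0 .
$$
A $J_1$ limit would then be continuous, whereas the limit in (ii) has jumps.

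Let $\omega>0$. Choose $\eta>0$, $t_1\ge t_0$ and a set $\mathcal O\subset[0,t_1]$ of positive measure on which $|a|\ge\eta$. If $a$ is not almost everywhere nonnegative, choose them so that $a\le-\eta$ on $\mathcal O$. Choose $k$ and $t_2$ with $P(t_1<T_k\le t_2)>0$, and decrease $\eta$ so that $a\ge\eta$ on $(t_1,t_1+t_2]$.

Call $i\le n-k$ good if $\Delta_i>t_1$ and $t_1<T_{i+k}-T_i\le t_2$. The sets $T_i-\mathcal O$ with $i$ good are disjoint. By the ergodic theorem, their union $\mathcal O_n$ has measure asymptotic to $cn$ almost surely. Remove from $L$ the jumps of absolute size greater than $A_n$ that occur in $\mathcal O_n$, and let $Y_j'$ be the resulting observations. Given $T$, the number of removed jumps is Poisson, and its mean $|\mathcal O_n|\,\nu(|x|>A_n)$ has a finite positive limit. Given $T$, the removed jumps are also independent of $Y'$, and $Y'=Y$ when there are none. Therefore, uniformly in $j$,
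$$
P\big(|Y_j'|>\eta A_n/2\mid T\big)\le\frac{P(|X_0|>\eta A_n/2)}{P(\text{no jump is removed}\mid T)}\to0 .
$$
So, with probability bounded away from zero, exactly one jump is removed, it occurs in some $T_i-\mathcal O$ with $i$ good, and $|Y_i'|,|Y_{i+k}'|\le\eta A_n/2$. On this event $U_n$ has jumps of size at least $\eta/2$ at both $i/n$ and $(i+k)/n$, which excludes $J_1$ tightness. If $a\le-\eta$ on $\mathcal O$, the two jumps have opposite signs. Then $\osc(U_n,(k+1)/n)\ge\eta/2$, and \eqref{M1} fails.
\end{proof}

\section{Technical proofs}\label{sec:tech}

In both regimes we work with an auxiliary normalization $D_n$. By Lemma~\ref{lem:phi}(a), $A_n/D_n$ lies between $1$ and $\E\int\Phi(F_n/D_n)\,ds$. So $A_n\sim D_n$ whenever this expectation tends to one. By Lemma~\ref{lem:phi}(d), if $\E\int\Phi(F_n^*/D_n)\,ds$ is bounded, then replacing $D_n$ by an equivalent sequence changes $\int\Lambda(F_n^f/D_n)\,ds$ by $o(1)$ in $L^1$.

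\subsection{Proof of Proposition \ref{prop:long}}

Let $x_n=\Phi^{-1}(1/b_n)$ and $D_n=nw(b_n)/x_n$. The sequence $D_n$ has index $H>1/\beta$, so $n\Phi(1/D_n)\to0$. For $0<\delta\le1/2$ we treat separately the lags $T_i-s\le\delta b_n$ and $T_i-s>\delta b_n$.

\medskip\noindent{\bf Short lags.}
We show that, for some $\zeta>0$,
\begin{equation}\label{near}
\limsup_{n\to\infty}\E\int_\R\Phi\Big(\frac1{D_n}\sum_{i=1}^n|a(T_i-s)|\ind{T_i-s\le\delta b_n}\Big)ds\le C\delta^\zeta .
\end{equation}
By Lemma~\ref{lem:ren}(c), the contribution of $a_0$ tends to zero. It thus suffices to treat the kernel $w_n=w\mathbf 1_{[0,\delta b_n]}$.

Lemma~\ref{lem:phi}(a) gives $\Phi'\le2\varphi$ almost everywhere on $(0,\infty)$, and $\varphi(\lambda y)\le(1+\lambda)\varphi(y)$. Consequently, for nonnegative numbers $y_i$ and a nonnegative random variable $Y$,
$$
\Phi\Big(\sum_iy_i\Big)\le2\sum_iy_i\,\varphi\Big(\sum_{j\ge i}y_j\Big),\qquad \E\varphi(Y)\le2\varphi(\E Y).
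$$
Apply this with $y_i=w_n(T_i-s)/D_n$, and substitute $u=T_i-s$ in the $i$th term. We obtain
\begin{equation}\label{wolff}
\E\int_\R\Phi\Big(\frac1{D_n}\sum_{i=1}^nw_n(T_i-s)\Big)ds\le\frac{4n}{D_n}\int_0^{\delta b_n}w(u)\,\varphi\Big(\frac1{D_n}\sum_{k<n}\E w_n(u+T_k)\Big)du .
\end{equation}

Choose $\gamma$ with $\alpha_c<\gamma<\min(\alpha,1-d)$. Then
$$
d-(1-d-\gamma)(\beta-1)=(\beta-1)(\gamma-\alpha_c)>0,\qquad 0<1-d-\gamma<\frac d{\beta-1}<\frac1\beta .
$$
We can therefore take $d'<d$ and $p>\beta$ such that $r=1-d'-\gamma\in(0,1/\beta)$ and $\zeta=d'-r(p-1)>0$. Potter's bounds give $w(t)\le Cw(b_n)((1+t)/b_n)^{d'-1}$ for $0\le t\le b_n$. Also,
$$
(1+u+T_k)^{d'-1}\le(1+u)^{-r}(1+T_k)^{-\gamma}.
$$
Since $\gamma<\alpha$, Lemma~\ref{lem:ren}(b) and Karamata's theorem give $\sum_{k<n}\E(1+T_k)^{-\gamma}\le Cnb_n^{-\gamma}$. Hence the argument of $\varphi$ in \eqref{wolff} is at most $Cx_nz(u)$, where $z(u)=((1+u)/b_n)^{-r}$.

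For large $n$ we have $z(u)\ge1$. Moreover $x_nz(u)\le x_nb_n^r\to0$, because $r<1/\beta$. Lemma~\ref{lem:phi}(b) gives $\varphi(Cx_nz(u))\le C\varphi(x_n)z(u)^{p-1}$. Since $nw(b_n)b_n\varphi(x_n)/D_n=b_n\Phi(x_n)=1$, the right side of \eqref{wolff} is at most
$$
C\int_0^\delta y^{d'-1-r(p-1)}dy=C\delta^\zeta .
$$
This proves \eqref{near}.

\medskip\noindent{\bf Long lags.}
Let $F_{n,\delta}^f$ be defined as $F_n^f$, keeping only the terms with $T_i-s>\delta b_n$. Put $k_n(y)=a(b_ny)\ind{y>\delta}/w(b_n)$. The substitution $s=b_nv$ gives
\begin{equation}\label{far}
\int_\R\Lambda\big(F^f_{n,\delta}(s)/D_n\big)ds=\int_\R\Lambda^{[x_n]}\big(K^f_{n,\delta}(v)\big)dv,\qquad
K^f_{n,\delta}(v)=\frac1n\sum_{i=1}^nf(i/n)\,k_n(T_i/b_n-v).
\end{equation}
By Skorokhod's representation theorem, we may assume that $T_{[n\cdot]}/b_n\to B$ almost surely. The functions $k_n(y)$ converge uniformly to $y^{d-1}\ind{y>\delta}$, and $B$ is strictly increasing. So, almost surely and for every $v$,
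$$
K^f_{n,\delta}(v)\to K_\delta^f(v):=\int_0^1f(x)(B_x-v)^{d-1}\ind{B_x-v>\delta}dx .
$$

Choose $d''>d$ and $p'\in(1,\beta)$ with $p'(1-d'')>1$. For large $n$ we have $0\le k_n(y)\le C_\delta(1+|y|)^{d''-1}$. Thus $K^f_{n,\delta}$ is uniformly bounded, vanishes for $v>T_n/b_n$, and is at most $C_\delta(1+|v|)^{d''-1}$ in absolute value for $v\le0$. On bounded sets, $|\Lambda^{[x_n]}(z)|\le C|z|^{p'}$. By dominated convergence, \eqref{far} converges almost surely to $\int\Lambda^*(K_\delta^f)\,dv$. Minkowski's inequality bounds \eqref{far} by a deterministic constant, so the convergence also holds in $L^1$.

\medskip\noindent{\bf Conclusion.}
The two steps with $\delta=1/2$ show that $\E\int\Phi(F_n^*/D_n)\,ds\le C$. Taking $\Lambda=\Phi$ and $f=1$ in \eqref{far} then gives $\E\int(K_\delta^1)^\beta dv\le C$, uniformly in $\delta$. By monotone convergence, $c_*<\infty$. By dominated convergence, $K_\delta^f\to K^f$ in $L^\beta(P\otimes dv)$ as $\delta\to0$. Next, Lemma~\ref{lem:phi}(d) and \eqref{near} give
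$$
\limsup_{n\to\infty}\E\int_\R\big|\Lambda(F_n^f/D_n)-\Lambda(F^f_{n,\delta}/D_n)\big|\,ds\le C\epsilon+C\epsilon^{-2}\delta^\zeta .
$$
Letting $\delta\to0$ and then $\epsilon\to0$, we obtain $\int\Lambda(F_n^f/D_n)\,ds\to\int\Lambda^*(K^f)\,dv$ in $L^1$. The choice $\Lambda=\Phi$, $f=c_*^{-1/\beta}$ shows that $A_n\sim c_*^{1/\beta}D_n$. The choice $\Lambda=\Psi$ gives the stated limit. \qed

\subsection{Proof of Proposition \ref{prop:short}}\label{sub:short}

Here $\alpha\le\alpha_c<1-d$. By \eqref{taub} and Lemma~\ref{lem:ren}(a), $c\le\bar P(u)\bar N(u)\le C$ for all $u\ge0$.

\medskip\noindent{\bf Size of $G(u)$.}
Let
$$
g(u)=w(u)\bar N(u)+\sum_{k\ge0}\|a_0(u+T_k)\|_2,\qquad u\ge0 .
$$
The sum vanishes for $u>t_0$. Its $L^2(du)$ norm is at most $\|a_0\|_{L^2}\sum_kP(T_k\le t_0)^{1/2}<\infty$. Thus $g$ is square integrable on $[0,t_0]$, bounded on $(t_0,\infty)$, and regularly varying with index $\alpha+d-1<0$. We disregard the null set where $g=\infty$.

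The sequence $w(b_k)$ has index $(d-1)/\alpha<-1$. Karamata's theorem and Potter's bounds therefore give an $\eta>0$ such that
\begin{equation}\label{tailsum}
\sum_{k\ge R\bar N(u)}w(b_k)\le CR^{-\eta}w(u)\bar N(u),\qquad R\ge1,\ u\ge0 .
\end{equation}
Combining this with Lemma~\ref{lem:ren}(b), we get
\begin{equation}\label{upper}
\sum_{k\ge0}\|a(u+T_k)\|_2\le Cg(u).
\end{equation}

For a lower bound, let $u>t_0$ and $k=[N(u)/4]$. By Lemma~\ref{lem:ren}(a), $T_k\le u$ with probability at least $1/2$. On this event, $G(u)\ge(k+1)w(2u)/2\ge cg(u)$. Lemma~\ref{lem:phi}(a) now gives
\begin{equation}\label{two}
\E\Phi(\theta G(u))\le C\Phi(\theta g(u))\quad(u\ge0),\qquad \E\Phi(\theta G(u))\ge c\,\Phi(\theta g(u))\quad(u>t_0).
\end{equation}
The same bounds hold with $|\cdot|^\beta$ in place of $\Phi$.

We also need a bounded approximation of $V(u)=G(u)/g(u)$ that depends on finitely many gaps. For $R\ge2$, let $m=\lceil R\bar N(u)\rceil$ and $a^R=a\ind{|a|\le Rw}$, and put
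$$
V^R(u)=\frac1{g(u)}\sum_{k<m}a^R(u+T_k),\qquad
r_R(u)=\frac1{g(u)}\sum_{k\ge0}\big\|a(u+T_k)-a^R(u+T_k)\ind{k<m}\big\|_2 .
$$
Then $|V^R(u)|\le2R^2$ and $\|V(u)-V^R(u)\|_2\le r_R(u)$. By \eqref{upper} and dominated convergence, $r_R\le C$ and $r_R(u)\to0$ as $R\to\infty$. For $u>t_0$, \eqref{tailsum} gives $r_R(u)\le CR^{-\eta}$. In particular, the family $\{V(u)^2:u>t_0\}$ is uniformly integrable.

\medskip\noindent{\bf The scales that contribute.}
For $n$ such that $b_n>t_0+1$, define $D_n$ and a measure $\mu_n$ on $[0,b_n]$ by
\begin{equation}\label{Dn}
n\int_0^{b_n}\bar P(u)\,\E\Phi\big(G(u)/D_n\big)\,du=1,\qquad \mu_n(du)=n\bar P(u)\,\Phi\big(g(u)/D_n\big)\,du .
\end{equation}
By \eqref{two}, $\mu_n((t_0,b_n])\le C$. Restricting to $(t_0,t_0+1]$ shows that $n\Phi(1/D_n)\le C$, so $D_n\to\infty$. It follows that the density of $\mu_n$ on $[0,t_0]$ is at most $C(g+g^2)$, a fixed integrable function. Therefore
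\begin{equation}\label{mu}
\sup_n\mu_n([0,b_n])<\infty,\qquad\lim_{R\to\infty}\sup_n\int r_R\,d\mu_n=0 .
\end{equation}

Let $\tau_n=b_n\Phi(g(b_n)/D_n)$, and note that $g(b_n)/D_n\to0$. In the variable $v=u/b_n$, the density of $\mu_n/\tau_n$ converges, uniformly on each interval $[\epsilon,1]$, to
$$
\frac{v^{-\alpha+\beta(\alpha+d-1)}}{\Gamma(1-\alpha)}=\frac{v^{(\beta-1)(\alpha-\alpha_c)-1}}{\Gamma(1-\alpha)} .
$$
Since $\alpha\le\alpha_c$, this function is not integrable at zero. Fatou's lemma and \eqref{mu} force $\tau_n\to0$. Hence $\mu_n([\epsilon b_n,b_n])\to0$ for every $\epsilon>0$. As $\bar N(\epsilon b_n)/n\to\epsilon^\alpha$ and $\bar N(u)/n\le2$ on $[0,b_n]$, we conclude that
\begin{equation}\label{scales}
\int\big(\bar N(u)/n\big)^{1/2}\mu_n(du)\to0 .
\end{equation}

\medskip\noindent{\bf Decomposition over the gaps.}
For $1\le i\le n$ and $u\ge0$, let
$$
G_{n,i}(u)=\sum_{k=0}^{n-i}f\big((i+k)/n\big)\,a(u+T_{i+k}-T_i).
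$$
This variable is independent of $\Delta_i$. Because $a$ vanishes on $(-\infty,0)$, we have $F_n^f(T_i-u)=G_{n,i}(u)$ for $0\le u<\Delta_i$, and for all $u\ge0$ when $i=1$. Thus
\begin{equation}\label{gaps}
\int_\R\Lambda\big(F_n^f/D_n\big)ds=\int_0^\infty\sum_{i=1}^n\ind{\Delta_i>u}\Lambda\big(G_{n,i}(u)/D_n\big)du+\int_{\Delta_1}^\infty\Lambda\big(G_{n,1}(u)/D_n\big)du .
\end{equation}

For $u>b_n$ we have $|G_{n,i}(u)|\le Cnw(u)$ and $n\bar P(u)\le C$. Since $nw(b_n)\le g(b_n)$ and $\beta(1-d)>1$, Potter's bounds show that the $L^1$ norm of the contribution of this range to \eqref{gaps} is at most
$$
C\int_{b_n}^\infty\Phi\big(nw(u)/D_n\big)du\le C\tau_n\to0 .
$$
By \eqref{upper}, the part $u\le b_n$ of the last integral in \eqref{gaps} has $L^1$ norm at most
$$
C\int_0^{b_n}\Phi\big(g(u)/D_n\big)du\le C\int\frac{\bar N(u)}{n}\,\mu_n(du)\to0 .
$$
The remaining part of \eqref{gaps} has $L^1$ norm at most $C\mu_n([0,b_n])$. All these bounds remain valid with $|a|$ in place of $a$. Hence $\E\int\Phi(F_n^*/D_n)\,ds\le C$.

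\medskip\noindent{\bf A law of large numbers at each scale.}
Fix $u\le b_n$ and put $x=g(u)/D_n$. Let $V_i$ be the variable $V^R(u)$ computed from the gaps $\Delta_{i+1},\Delta_{i+2},\dots$, and let
$$
\xi_i=\ind{\Delta_i>u}\Lambda^{[x]}\big(f(i/n)V_i\big).
$$
Extend $f$ by zero beyond $1$. For all but at most $Cm$ indices $i$, the value $f(j/n)$ is constant for $i\le j<i+m$. For such $i$,
$$
\|G_{n,i}(u)/g(u)-f(i/n)V_i\|_2\le Cr_R(u).
$$
For every $i$, both $G_{n,i}(u)/g(u)$ and $V_i$ are independent of $\Delta_i$, and they are bounded in $L^2$ by \eqref{upper}. Lemma~\ref{lem:phi}(c) and the Cauchy--Schwarz inequality give
\begin{align*}
\E\Big|\sum_{i=1}^n\ind{\Delta_i>u}\Lambda^{[x]}\big(G_{n,i}(u)/g(u)\big)-\sum_{i=1}^n\xi_i\Big|&\le C\bar P(u)\big(nr_R(u)+m\big),\\
\Big|\sum_{i=1}^n\E\xi_i-\bar P(u)\sum_{i=1}^n\E\Lambda^{[x]}\big(f(i/n)V(u)\big)\Big|&\le Cn\bar P(u)r_R(u).
\end{align*}
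The $\xi_i$ are $m$-dependent and satisfy $|\xi_i|\le C_R\ind{\Delta_i>u}$. Therefore
$$
\E\Big|\sum_{i=1}^n(\xi_i-\E\xi_i)\Big|^2\le C_R\,n\big(\bar P(u)+m\bar P(u)^2\big)\le C_R\,n\bar P(u).
$$
The three errors add up, in $L^1$, to at most $n\bar P(u)\big[Cr_R(u)+C_R(\bar N(u)/n)^{1/2}\big]$. Multiply by $\Phi(x)$ and integrate over $[0,b_n]$. Letting $n\to\infty$ and then $R\to\infty$, and using \eqref{mu} and \eqref{scales}, we obtain
\begin{equation}\label{lln}
\int_\R\Lambda\big(F_n^f/D_n\big)ds-\frac1n\sum_{i=1}^n\Lambda_n\big(f(i/n)\big)\overset{L^1}{\longrightarrow}0,\qquad
\Lambda_n(\theta)=n\int_0^{b_n}\bar P(u)\,\E\Lambda\big(\theta G(u)/D_n\big)du .
\end{equation}
Taking $\Lambda=\Phi$ and $f=1$, and recalling \eqref{Dn}, gives $A_n\sim D_n$. In particular $\omega_n\sim n\Phi(1/D_n)$ is bounded.

\medskip\noindent{\bf Identification of the limit.}
Fix $\theta$. By Lemma~\ref{lem:phi}(c), $\Lambda(\theta y)=\Phi(y)[\Lambda^*(\theta\,{\rm sgn}\,y)+e(y)]$, where $e$ is bounded and $e(y)\to0$ as $y\to0$. For every $\epsilon>0$, the contribution of the event $\{|G(u)|>\epsilon D_n\}$ to the first integral in \eqref{Dn} is at most
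$$
\int\E\big[(|V(u)|+V(u)^2)\ind{|G(u)|>\epsilon D_n}\big]\mu_n(du).
$$
This tends to zero. On $[0,t_0]$ we use dominated convergence. On $(t_0,b_n]$ we use the uniform integrability of $V(u)^2$ and the boundedness of $g$. Since $G(u)>0$ for $u>t_0$, it follows that
$$
\Lambda_n(\theta)=(1-q_n)\Lambda^*(\theta)+q_n\Lambda^*(-\theta)+o(1),\qquad q_n=n\int_0^{t_0}\bar P(u)\,\E\Phi\big(G(u)^-/D_n\big)du\in[0,1].
$$
By dominated convergence, $q_n=\omega_n\kappa_-+o(1)$. Together with \eqref{lln}, this proves the $L^1$ convergence in the proposition.

It remains to study $\omega_n$. By \eqref{Dn},
\begin{equation}\label{omega}
\frac1{n\Phi(1/D_n)}=\int_0^{b_n}\bar P(u)\,\E\Phi^{[1/D_n]}(G(u))\,du .
\end{equation}
The integrand converges to $\bar P(u)\E|G(u)|^\beta$. If $\kappa=\infty$, Fatou's lemma gives $\omega_n\to0$.

For the other two cases we dominate the integrand. On $[0,t_0]$ it is at most $C(g+g^2)$. On $(t_0,\infty)$ it is at most $C_p\bar P(u)g(u)^p$ for every $p<\beta$, by \eqref{two} and Lemma~\ref{lem:phi}(b). If $\alpha<\alpha_c$, this bound is integrable for $p$ close to $\beta$. Then $\kappa<\infty$ and $\omega_n\to1/\kappa$. If $\Phi(u)\sim c|u|^\beta$, the integrand is bounded above and below on $(t_0,\infty)$ by multiples of $\bar P(u)g(u)^\beta$. This function is integrable there when $\kappa<\infty$, and again $\omega_n\to1/\kappa$. \qed

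\medskip
In the pure power case with $\alpha=\alpha_c$, the function $\bar P(u)g(u)^\beta$ is of order $1/u$. So \eqref{omega} is of order $\log n$, and $A_n$ is of order $(n\log n)^{1/\beta}$.

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
The two monotonicity properties hold for $u^2$ and for $\min(u^2x^2,|ux|)$. Hence they hold for $\Theta$ and for $\Phi$. They also give $\Theta\le C\Phi$. Finally, $|\Psi|\le C\Theta$ because $|e^{iy}-1-iy|\le2\min(y^2,|y|)$. This proves (a). Part (b) follows from Potter's bounds on $(0,1]$ and from the quadratic form of $\Phi$ on $[1,\infty)$.

Next, $|\Psi'(u)|\le\sigma^2|u|+\int|x|\min(|ux|,2)\,\nu(dx)\le C\varphi(|u|)$. By (a), $\Phi$ is locally Lipschitz with $|\Phi'(u)|\le2\varphi(|u|)$. So the derivative of $\Lambda^{[x]}$ at $z$ is bounded by $C\varphi(x|z|)/\varphi(x)\le C(1+|z|)$. This gives the inequality in (c). It also upgrades the pointwise convergence $\Lambda^{[x]}\to\Lambda^*$, which follows from regular variation, to locally uniform convergence.

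For (d), if $|v|\le\epsilon|u|$, the left side is at most $C|v|\varphi(2|u|)\le C\epsilon\Phi(u)$. Otherwise it is at most $C\Phi(2v/\epsilon)\le C\epsilon^{-2}\Phi(v)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ren}]
Since $\E(e^{-T_k/u})=e^{-k/N(u)}$, part (a) is Markov's inequality applied to $e^{-T_k/u}$ and to $1-e^{-T_k/u}$.

For (b), let $y\ge2$. The event $\{(1+b_k)/(1+T_k)>y\}$ is empty unless $1+b_k>y$. In that case $1\le2b_k/y\le b_k$, and the event implies $T_k\le2b_k/y$. By (a) and Potter's bounds, its probability is at most
$$
\exp\big(1-N(b_k)/N(2b_k/y)\big)\le\exp\big(1-cy^{\alpha/2}\big).
$$
This proves the first bound in (b). The second follows from it, because $w$ is nonincreasing and, by Potter's bounds, $w(T_k)\le Cw(b_k)\max\big(1,(1+b_k)/(1+T_k)\big)$.

For (c), put $y(s)=\sum_{i\le n}a_0(T_i-s)$. Then $\Phi(\theta y)\le\Phi(\theta)(y+y^2)$ and $\int y\,ds=n\|a_0\|_{L^1}$. By the Cauchy--Schwarz inequality and (a),
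$$
\E\int y^2ds\le\|a_0\|_{L^2}^2\sum_{i,j\le n}P(|T_i-T_j|\le t_0)\le Cn .\qedhere
$$
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Astrauskas, A. (1983). Limit theorems for sums of linearly generated random variables. \emph{Lithuanian Math. J.} 23, 127--134.

Avram, F. and Taqqu, M. S. (1992). Weak convergence of sums of moving averages in the $\alpha$-stable domain of attraction. \emph{Ann. Probab.} 20, 483--503.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Castell, F., Guillotin-Plantard, N. and P\`ene, F. (2013). Limit theorems for one and two-dimensional random walks in random scenery. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 506--528.

Dombry, C. and Guillotin-Plantard, N. (2009). A functional approach for random walks in random sceneries. \emph{Electron. J. Probab.} 14, 1495--1512.

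Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Hedberg, L. I. and Wolff, T. H. (1983). Thin sets in nonlinear potential theory. \emph{Ann. Inst. Fourier} 33, 161--187.

Ibragimov, I. A. and Linnik, Yu. V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.

Kesten, H. and Spitzer, F. (1979). A limit theorem related to a new class of self similar processes. \emph{Z. Wahrsch. Verw. Gebiete} 50, 5--25.

Lang, R. and Nguyen, X.-X. (1983). Strongly correlated random fields as observed by a random walker. \emph{Z. Wahrsch. Verw. Gebiete} 64, 327--340.

Louhichi, S. and Rio, E. (2011). Functional convergence to stable L\'evy motions for iterated random Lipschitz mappings. \emph{Electron. J. Probab.} 16, 2452--2480.

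Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities. \emph{Z. Wahrsch. Verw. Gebiete} 59, 361--371.

Ould Haye, M. and Philippe, A. (2024). Asymptotics for irregularly observed long memory processes. arXiv:2409.09498.

Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

Philippe, A., Robet, C. and Viano, M.-C. (2021). Random discretization of stationary continuous time processes. \emph{Metrika} 84, 375--400.

Philippe, A. and Viano, M.-C. (2010). Random sampling of long-memory stationary processes. \emph{J. Statist. Plann. Inference} 140, 1110--1124.

Rajput, B. S. and Rosi\'nski, J. (1989). Spectral representations of infinitely divisible processes. \emph{Probab. Theory Related Fields} 82, 451--487.

Skorokhod, A. V. (1956). Limit theorems for stochastic processes. \emph{Theory Probab. Appl.} 1, 261--290.

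\endgroup
\end{document}
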